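\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}[section]

\title{Sign Hacking and the Two Diagonals of a Parallelogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One additional regressor can change the signs of least squares coefficients at will. The main theorem of Hu and Yang (2026) exhibits an explicit ball of auxiliary vectors, each of which reverses a chosen set of signs and preserves the rest. We give a short proof by comparing the two diagonals of a parallelogram of residuals. The proof inverts no matrix, estimates no coefficient, and does not distinguish reversed from preserved signs. It also extends the range of the radius parameter from $\eta<1/4$ to $\eta<1$, which is optimal. The same parallelogram gives an explicit lower bound on the $t$-statistics, from which the results of Hu and Yang on significance and on large auxiliary pools follow.
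\end{abstract}

\noindent\textbf{Keywords:} Sign reversal, Least squares, Auxiliary variable, $p$-hacking

\section{Introduction}\label{sec:intro}

\subsection{Prescribing the signs of coefficients}

An empirical conclusion often rests on whether a regression coefficient is positive or negative. It is therefore useful to know how much control over these signs comes with the freedom to choose one more covariate. \citet{hu2026} call the exploitation of this freedom SHAVE (\textit{Sign Hacking with Auxiliary Variable Exploration}). Their Theorem 2.1, on which their other theorems are built, concerns an outcome $y$ and a design $X$. It states that any prescribed sign pattern is produced by all auxiliary vectors in an explicit ball around a suitable point $XA+by$, and hence by a set of positive Lebesgue measure.

\subsection{Earlier results on adding or omitting a regressor}

Conditions for a sign change when a variable is dropped go back to \citet{leamer1975} and \citet{visco1978}. For an added variable, \citet{dijkstra1995} showed that essentially any coefficients and $t$-values can be obtained, a result known as Pyrrho's lemma.\footnote{We rely on the published abstract for this description.} The work closest to ours in method is that of \citet{knaeble2017}, who identify the reversal region of a single coefficient as an elliptical cone. Its axis is the sum of the standardized residuals of the regressor and the outcome, and they compute in coordinates along the sum and the difference of these residuals. \citet{cinelli2020} express the effect of an added variable on an estimate and its standard error through partial $R^2$ values, and \citet{tsao2024} use these formulas to find how strong a covariate must be to create significance. \citet{pham2016} studies how a desired result can be reached by searching through irrelevant covariates.

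\subsection{The difficulty in the explicit radius}

At $v=XA+by$ the regression of $y$ on $(X,v)$ fits exactly, with coefficients $-A/b$ on $X$. By continuity their signs persist on some ball. The substance of the theorem is the stated radius, which must work for all coefficients and however collinear the design is. The direct approach starts from the omitted variable formula for the augmented coefficients,
\begin{equation}\label{eq:ovb}
\hat\alpha=(X'X)^{-1}X'y-\frac{v'M_Xy}{v'M_Xv}\,(X'X)^{-1}X'v ,
\end{equation}
where $M_X$ projects off the columns of $X$. One must then bound the perturbations of the numerator, the denominator and each entry of the last factor, and combine the three errors.

The version of \citet{hu2026} available to us refers to a proof appendix that it does not contain, and we know of no other proof of the explicit statement. Our point of comparison is therefore the approach through \eqref{eq:ovb}.

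\subsection{A proof by comparing diagonals}

This paper proves the theorem without evaluating $\hat\alpha$. The sign of a coefficient records whether two residual vectors form an acute or an obtuse angle, that is, which diagonal of their parallelogram is longer. One diagonal is short because the projection annihilates $v$. The other is long because projecting off a single vector leaves some direction of every plane untouched. The first observation is a sample version of the familiar negative association created by conditioning on a common effect \citep{berkson1946}. The second is the dimension count used to prove Cauchy's interlacing theorem. Our contribution is to combine them, which yields the optimal radius and a bound on the $t$-statistics together. No result of the papers above is used in the proofs.

Section \ref{sec:geometry} explains the geometry and states the sign theorem. Section \ref{sec:shave} treats significance and search, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} closes. The complete proof of the main theorem is in Appendix \ref{app:main}.

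\textbf{Notations}. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$, the unit sphere is $\mathbb S^{n-1}$, and $[q]=\{1,\dots,q\}$. For a list $Z$ of vectors or matrices, $M_Z$ is the orthogonal projection onto $\spn(Z)^\perp$, so that $\norm{M_Zu}$ is the distance from $u$ to $\spn(Z)$. For an empty list it is the identity. Deleting column $j$, or the columns in a set $I$, from $X$ gives $X_{-j}$ or $X_{-I}$.

\section{The geometry of prescribed signs}\label{sec:geometry}

Consider first a single regressor $x$, and let $v$ be close to $x+y$. Look at the parallelogram with sides $x$ and $y$ along the direction $v$, that is, project it onto $v^\perp$. Three things are visible.
\begin{enumerate}
\item The diagonal $x+y$ is seen almost end on, so its image is short.
\item Some direction in the plane of the parallelogram is perpendicular to $v$ and is not shortened at all. Hence the image of the other diagonal cannot also be short.
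\item The images of $x$ and $y$ therefore form an obtuse angle. This means that the coefficient of $x$, adjusted for $v$, is negative.
\end{enumerate}

With several regressors the same picture appears once the other columns have been projected off. Let $X=(x_1,\dots,x_q)$, and assume throughout, as \citet{hu2026} do, that $x_1,\dots,x_q,y\in\mathbb R^n$ are linearly independent. For $v\notin\spn(X)$, write the baseline and augmented least squares fits as
\begin{equation}\label{eq:fits}
y=X\hat\beta+e,\qquad y=X\hat\alpha+v\hat\alpha_v+r,
\end{equation}
where $e=M_Xy$ and $r=M_{X,v}\,y$. Fix $b>0$ and $A\in\mathbb R^q$ with no zero entry, and put
\begin{equation}\label{eq:R}
v_0=XA+by,\qquad
R=\min\Big\{\,b\norm{M_Xy},\ \min_{j\in[q]}|A_j|\,\norm{M_{X_{-j},y}\,x_j}\Big\}>0 .
\end{equation}
Thus $R$ is the smallest distance from one of the $q+1$ summands of $v_0$ to the span of the others.

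\begin{thm}\label{thm:sign}
If $\norm{v-v_0}<R$, then $v\notin\spn(X)$ and $\sgn\hat\alpha_j=-\sgn A_j$ for every $j\in[q]$.
\end{thm}

The theorem of Hu and Yang is obtained by rewriting $R$. Let $\mathcal I_1,\mathcal I_2$ partition $[q]$, where either part may be empty. Let $\kappa_{\min}(A)$ and $\kappa_{\max}(A)$ be the smallest and largest of the numbers
\[
\kappa_j=\frac{|A_j|\,\norm{M_{X_{-j}}x_j}}{\norm{M_{X_{-j}}y}},\qquad j\in[q].
\]

\begin{corollary}\label{cor:HY}
Suppose that $b\ge\kappa_{\min}(A)$, that $0<\eta<1$, and that
\begin{equation}\label{eq:Acond}
bA_j\hat\beta_j>0\quad(j\in\mathcal I_1),\qquad bA_j\hat\beta_j<0\quad(j\in\mathcal I_2).
\end{equation}
Then $R=\norm{M_Xy}\,\kappa_{\min}(A)$, the set
\[
\mathcal V=\big\{XA+by+\varepsilon u:\ u\in\mathbb S^{n-1},\ 0<\varepsilon\le\eta\norm{M_Xy}\,\kappa_{\min}(A)\big\}
\]
has positive Lebesgue measure, and every $v\in\mathcal V$ satisfies
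\begin{equation}\label{eq:pattern}
\sgn\hat\alpha_j=-\sgn\hat\beta_j\quad(j\in\mathcal I_1),\qquad
\sgn\hat\alpha_j=\sgn\hat\beta_j\quad(j\in\mathcal I_2).
\end{equation}
Such $A$ and $b$ exist whenever $\hat\beta$ has no zero entry.
\end{corollary}

\begin{remark}
Theorem 2.1 of \citet{hu2026} is the case $b\ge\kappa_{\max}(A)$ and $\eta<1/4$. Their standing assumption $r\ne0$ is not needed here. For $n\ge q+2$, imposing it only removes from $\mathcal V$ a subset of the null set $\spn(X,y)$.
\end{remark}

\begin{remark}
The requirement $\hat\beta_j\neq0$ is implicit in the original statement, which also assumes \eqref{eq:Acond}, and it cannot be dropped. If $\hat\beta_j=0$, then \eqref{eq:pattern} demands $\hat\alpha_j=0$. But $\hat\alpha_j$ is a rational function of $v$ that equals $-1$ at $v=x_j+y$, so it vanishes only on a null set.
\end{remark}

The range of $\eta$ cannot be enlarged further for any data set.

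\begin{prop}\label{prop:sharp}
Let $A$ and $b$ be as in Corollary \ref{cor:HY}. For $\eta=1$, relation \eqref{eq:pattern} fails at some point of $\mathcal V$. For $\eta>1$, it fails on a subset of $\mathcal V$ of positive measure.
\end{prop}

\section{Consequences for SHAVE}\label{sec:shave}

Theorem \ref{thm:sign} uses only which diagonal is longer. The ratio of the two lengths controls statistical significance. In this section let $\nu=n-q-1\ge1$. For $v\notin\spn(X,y)$ we have $r\ne0$, and the classical statistics for $\hat\alpha_j$, for $\hat\alpha_v$ and for a nonempty block $I\subseteq[q]$ are
\[
T_j=\sqrt\nu\,\frac{\hat\alpha_j\norm{M_{X_{-j},v}\,x_j}}{\norm r},\qquad
T_v=\sqrt\nu\,\frac{\hat\alpha_v\norm{M_Xv}}{\norm r},\qquad
F_I=\frac{\nu}{|I|}\,\frac{\norm{M_{X_{-I},v}\,y}^2-\norm r^2}{\norm r^2}.
\]

\begin{thm}\label{thm:t}
Let $0<\eta<1$ and $\tau(\eta)=\frac{\sqrt\nu}{2}\big(\frac1\eta-\eta\big)$. If $\norm{v-v_0}\le\eta R$ and $v\notin\spn(X,y)$, then
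\[
\min_{j\in[q]}|T_j|\ge\tau(\eta),\qquad T_v\ge\tau(\eta),\qquad
F_I\ge\frac{\tau(\eta)^2}{|I|}\quad\text{for all nonempty } I\subseteq[q].
\]
\end{thm}

\begin{remark}
The bound depends on the data only through $\nu$. On the original set of Hu and Yang, where $\eta<1/4$, it gives $|T_j|>\frac{15}{8}\sqrt\nu$ wherever $T_j$ is defined.
\end{remark}

It remains to ask whether a search through a pool of candidates finds such a vector. We use Assumption 1 of \citet{hu2026}, with a name for the uniform lower bound.

\begin{assump}\label{assump:pool}
Given $(y,X)$, the pool includes independent vectors $V_1,\dots,V_{p_1}$ whose directions $V_k/\norm{V_k}$ have densities at least $c_0>0$ with respect to the uniform probability measure on $\mathbb S^{n-1}$. The constant $c_0$ does not depend on $k$ or $p_1$.
\end{assump}

Write $t_{\nu,\delta/2}$ and $F_{\delta;s,\nu}$ for the usual critical values at level $\delta$.

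\begin{corollary}\label{cor:pool}
In the setting of Corollary \ref{cor:HY}, let $\delta\in(0,1)$ and $c>0$. There is a nonempty open set $\mathcal W\subseteq\mathcal V$ on which \eqref{eq:pattern} holds, $\hat\alpha_v>0$, and
\[
\min\{|T_1|,\dots,|T_q|,T_v\}\ge c\,t_{\nu,\delta/2},\qquad
F_I\ge c\,F_{\delta;|I|,\nu}\quad\text{for all nonempty } I\subseteq[q].
\]
Under Assumption \ref{assump:pool}, the conditional probability that no candidate has all these sign and significance properties is at most $(1-c_0\omega)^{p_1}$, where $\omega>0$ does not depend on $p_1$.
\end{corollary}

\begin{remark}
This gives Theorems 3.1 and 3.2 and Corollaries 3.2.1 and 3.2.2 of \citet{hu2026}. Their three nested subsets of $\mathcal V$ may all be taken equal to $\mathcal W$.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{ex}[The simulation of Hu and Yang]
In their Section 4.2, \citet{hu2026} take $q=2$, $\eta=0.24$ and $n\in\{30,100\}$. They observe significant estimates whenever the conditions defining $\mathcal V$ are met. Theorem \ref{thm:t} shows that this is forced: both $|T_1|$ and $|T_2|$ exceed $10.2$ for $n=30$ and $19.3$ for $n=100$.
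\end{ex}

\begin{ex}[A thin rhombus]
Take $n=3$, $q=1$, $A=b=1$ and, for $0<h<\pi/4$,
\[
x=(\cos h,\sin h,0)',\qquad y=(\cos h,-\sin h,0)' .
\]
Then $\hat\beta=\cos2h>0$ and $R=\sin 2h$. Let $v$ be the projection of $v_0=x+y$ onto the direction $(\cos\phi,0,\sin\phi)'$, where $\sin\phi=\eta\sin h$. The projected diagonals are $M_v(x+y)=v_0-v$ and $M_v(x-y)=x-y$. They are perpendicular, with lengths $\eta R$ and $2\sin h$, whose ratio is $\eta\cos h$. The first inequality in \eqref{eq:tbound} below is then an equality, so $T_1=-\tau(\eta\cos h)$. Letting $h\to0$ shows that the factor $\frac12(\frac1\eta-\eta)$ in the bound on $|T_j|$ cannot be improved in general.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

The sign theorem behind SHAVE reduces to the fact that a projected parallelogram has one diagonal shorter than $R$ and one longer. The order of the two lengths fixes the sign of a coefficient, and their ratio bounds its $t$-statistic. The resulting radius is optimal among balls with the given center. The full set of vectors that produce a sign pattern is larger than any such ball, so the probability bound in Corollary \ref{cor:pool} need not reflect how soon a search succeeds in practice.

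\appendix
\section*{Appendix}
Section \ref{app:main} proves the main theorem, and Section \ref{app:rest} proves the supplementary results.

\section{Proof of Theorem \ref{thm:sign} and Corollary \ref{cor:HY}}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sign}}]
The distance from $v_0$ to $\spn(X)$ is $b\norm{M_Xy}\ge R$, so $v\notin\spn(X)$. Fix $j$ and put
\[
Q=M_{X_{-j},v},\qquad f=A_jQx_j,\qquad g=bQy .
\]
Applying $Q$ to the augmented fit gives the Frisch--Waugh--Lovell decomposition $Qy=\hat\alpha_jQx_j+r$, whose two terms are orthogonal. Hence
\begin{equation}\label{eq:polar}
\norm{f+g}^2-\norm{f-g}^2=4\ip fg=4b\,A_j\hat\alpha_j\norm{Qx_j}^2,
\end{equation}
and it suffices to show that $\norm{f+g}<R<\norm{f-g}$.

\emph{The short diagonal.} Since $Q$ annihilates $X_{-j}$ and $v$,
\begin{equation}\label{eq:short}
\norm{f+g}=\norm{Q(v_0-v)}\le\norm{v_0-v}<R .
\end{equation}

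\emph{The long diagonal.} One homogeneous linear equation in two unknowns has a nonzero solution. So we can choose $\lambda,\mu$ with $\max\{|\lambda|,|\mu|\}=1$ such that
\[
z=M_{X_{-j}}(\lambda A_jx_j+\mu by)
\]
is orthogonal to $v$. If $|\lambda|=1$, then $\norm z$ is at least the distance from $A_jx_j$ to $\spn(X_{-j},y)$. If $|\mu|=1$, it is at least the distance from $by$ to $\spn(X)$. Either way $\norm z\ge R$. As $z$ is orthogonal to both $X_{-j}$ and $v$,
\[
z=Qz=\lambda f+\mu g=\frac{\lambda+\mu}{2}(f+g)+\frac{\lambda-\mu}{2}(f-g).
\]
The absolute values of the last two weights sum to $\max\{|\lambda|,|\mu|\}=1$, so one of $f\pm g$ has length at least $R$. By \eqref{eq:short} it is $f-g$. Thus
\begin{equation}\label{eq:long}
\norm{f-g}\ge R>\norm{f+g}.
\end{equation}
This already makes \eqref{eq:polar} negative, so $A_j\hat\alpha_j<0$.\footnote{Only \eqref{eq:long} is used in this paper, but its first inequality is in fact strict. Equality would force $\lambda=-\mu$ and $\norm z=R$. Then $z$ would attain both distances above and so be orthogonal to $\spn(X,y)$, which contains it.}
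\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:HY}}]
Computing the area of the parallelogram with sides $M_{X_{-j}}x_j$ and $M_{X_{-j}}y$ as base times height in two ways gives
\[
\norm{M_{X_{-j}}y}\,\norm{M_{X_{-j},y}\,x_j}=\norm{M_{X_{-j}}x_j}\,\norm{M_Xy}.
\]
Therefore $R=\norm{M_Xy}\min\{b,\kappa_{\min}(A)\}=\norm{M_Xy}\,\kappa_{\min}(A)$. So $\mathcal V$ is the closed ball of radius $\eta R$ about $v_0$ with its center removed, and it has positive measure. On it $\sgn\hat\alpha_j=-\sgn A_j$ by Theorem \ref{thm:sign}, which under \eqref{eq:Acond} is \eqref{eq:pattern}. For the last assertion, take $A_j=\hat\beta_j$ on $\mathcal I_1$, $A_j=-\hat\beta_j$ on $\mathcal I_2$, and $b=\kappa_{\max}(A)$.
\end{proof}

\section{Proofs of the supplementary results}\label{app:rest}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
Choose $j$ with $\kappa_j=\kappa_{\min}(A)$ and let $d=A_jM_{X_{-j},y}\,x_j$, so that $\norm d=R\le b\norm e$. Since $d-A_jx_j\in\spn(X_{-j},y)$, we can write
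\[
v_t:=v_0-td=Xa(t)+\gamma(t)\,y,\qquad a_j(t)=(1-t)A_j,
\]
with $a$ and $\gamma$ affine in $t$. The vectors $d$ and $e$ are not parallel, because $\ip dy=0$ while $\ip ey>0$. The strict Cauchy--Schwarz inequality then gives
\[
\gamma(1)\norm e^2=\ip e{v_1}=b\norm e^2-\ip ed>0 .
\]
For $t$ near $1$ we thus have $\gamma(t)>0$, and the regression on $(X,v_t)$ fits exactly with $\hat\alpha_j=(t-1)A_j/\gamma(t)$. This vanishes at $t=1$, where $\norm{v_t-v_0}=R$. For $t$ slightly above $1$ it has the sign of $A_j$, contrary to \eqref{eq:pattern}. By continuity that sign persists on a neighborhood of $v_t$, which can be taken inside $\mathcal V$ when $t<\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:t}}]
Keep the notation of Appendix \ref{app:main}, and let $S=\norm{f+g}$ and $D=\norm{f-g}$. By \eqref{eq:short} and \eqref{eq:long}, $S\le\eta R\le\eta D$. The parallelogram with sides $f$ and $g$ has area $\Delta=|A_j|\norm{Qx_j}\cdot b\norm r>0$. The area of a parallelogram is at most half the product of its diagonals, with equality when they are perpendicular. So $S>0$, and \eqref{eq:polar} gives
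\begin{equation}\label{eq:tbound}
\frac{|T_j|}{\sqrt\nu}=\frac{|\ip fg|}{\Delta}
\ge\frac{(D^2-S^2)/4}{DS/2}
=\frac12\Big(\frac DS-\frac SD\Big)\ge\frac12\Big(\frac1\eta-\eta\Big).
\end{equation}
For $j\in I$ we have $\norm{M_{X_{-I},v}\,y}^2\ge\norm{Qy}^2=\hat\alpha_j^2\norm{Qx_j}^2+\norm r^2$, so $F_I\ge T_j^2/|I|$.

For $T_v$, apply $M_X$ to the augmented fit to get the orthogonal decomposition $e=\hat\alpha_vM_Xv+r$. It shows that
\[
\hat\alpha_v\norm{M_Xv}^2=\ip ev=b\norm e^2+\ip e{v-v_0}\ge(1-\eta)b\norm e^2>0,
\]
and that $T_v^2=\nu(\norm e^2/\norm r^2-1)$. Finally, $br=M_{X,v}(v_0-v)$ has length at most $\eta R\le\eta b\norm e$. Hence $T_v\ge\sqrt{\nu(1-\eta^2)}/\eta\ge\tau(\eta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:pool}}]
Choose $\eta'\in(0,\eta]$ so small that $\tau(\eta')\ge c\,t_{\nu,\delta/2}$ and $\tau(\eta')^2\ge c\,s\,F_{\delta;s,\nu}$ for all $s\in[q]$. Put
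\[
\mathcal W=\{v:\norm{v-v_0}<\eta'R\}\setminus\spn(X,y).
\]
This set is open, and it is nonempty because $n\ge q+2$. It omits $v_0$, so it lies in $\mathcal V$. Corollary \ref{cor:HY} and Theorem \ref{thm:t} give all the stated properties on $\mathcal W$.

These properties are unchanged when $v$ is multiplied by a positive number, so they hold on the open cone $\bigcup_{t>0}t\mathcal W$. The cone meets $\mathbb S^{n-1}$ in a nonempty relatively open set, whose uniform measure $\omega$ is positive. Given $(y,X)$, each $V_k$ lies in the cone with probability at least $c_0\omega$, independently of the others. All of them miss it with probability at most $(1-c_0\omega)^{p_1}$, which tends to zero. If only \eqref{eq:pattern} is wanted, the interior of $\mathcal V$ can replace $\mathcal W$, and the argument also covers $n=q+1$.
\end{proof}

\end{document}
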